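# How much can learning players mix? A bound for Experience-Weighted Attraction in finite games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can players who underweight forgone payoffs learn to play mixed strategies? We study Experience-Weighted Attraction (EWA) with logit choice and sampled actions, in finite games with positive payoffs, for any weight $\delta<1$ on forgone payoffs. We prove that long-run mixing is almost surely at most a constant times the rate of forgetting, where the constant depends on the game, on $\delta$ and on the step size. This holds in every such game when the step is below an explicit threshold. The constant is then explicit and cannot be improved in general. It holds at every step size in a class of games that includes two-player constant-sum games. Under either condition, with perfect memory, discounted experience and no ties, only two outcomes are possible: play locks in to a pure profile, or it switches $\Theta(\log T)$ times in $T$ rounds and its frequencies do not converge. So no mixed equilibrium is learned, even on average. For $2\times2$ games this classification holds at every step size. For agents matched within continuum populations, the bound on mixing holds in every game with positive payoffs and at every step size.

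**Key Words:** Learning in Games, EWA, Mixed Strategies, Forgone Payoffs, Time Reversal.

**JEL Class.:** C72, C73, D83.

## 1 Introduction

This paper asks whether adaptive players can learn to randomize. The classical answers are encouraging. Under fictitious play, empirical frequencies approach equilibrium in every two-player constant-sum game (Robinson, 1951). Under its stochastic version, the strategies themselves converge in cyclic $2\times2$ games, to a point that approaches the mixed equilibrium as choice becomes sharper (Fudenberg and Kreps, 1993; Benaïm and Hirsch, 1999). Both rules give a payoff that a player could have earned the same weight as one that she did earn.

Experimental subjects do not seem to behave in this way. The Experience-Weighted Attraction (EWA) rule of Camerer and Ho (1999) gives forgone payoffs a weight $\delta$, which they typically estimate at about one half. Pangallo, Sanders, Galla and Farmer (2017) therefore called for a taxonomy of EWA away from the classical special cases. They studied $2\times2$ games, mostly through the local stability of a deterministic approximation. Their analytical results for $\delta<1$ concern fixed points under perfect memory, and they examine the stochastic rule by simulation.

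Here we analyze the stochastic rule itself, from every initial condition and with any number of players and actions. We assume throughout that $\delta<1$ and that payoffs are positive, as they are when subjects play for monetary gains.

Our main result is an inequality. Let $m_t$ measure how mixed the strategies are in round $t$, let $\alpha$ be the memory loss, and let $d$ be the dimension of the strategy space. Then, almost surely,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}m_t\;\le\;\frac d\gamma\,\ln\frac1{1-\alpha}.$$
This holds in every game if the learning step is *moderate*, an explicit condition that does not involve the number of players or actions. In that case $\gamma$ has a closed form and the constant is sharp. With a different $\gamma$, the inequality holds at every step size in *competitive* games, which include two-player constant-sum games and cyclic $2\times2$ games. It also holds at every step size, in every game, for each agent in a continuum population.

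The inequality leads to a taxonomy. Suppose that experience is discounted, that there are no ties, and that the step is moderate or the game competitive. With perfect memory, either play freezes at a pure profile, or it changes at logarithmic frequency and its time averages never settle. In particular, the time-average convergence to mixed equilibria familiar from fictitious play fails however close $\delta$ is to one. If there is no profile at which play can freeze, a small memory loss $\alpha$ produces switching at a rate of exact order $\alpha$.

Sections 2 and 3 define the games and the learning rule. Section 4 gives an overview and discusses earlier work. Section 5 develops the main tool, Section 6 proves the inequality, and Section 7 derives the taxonomy. Section 8 concludes and lists the cases left open. The longer proofs are in the appendices.

## 2 Classes of games

There are $n$ players, indexed by $\mu$. Player $\mu$ has $k_\mu\ge2$ actions, and $d=\sum_\mu(k_\mu-1)$. At the profile $s=(s^\mu,s^{-\mu})$ she receives $\Pi^\mu(s)>0$. We fix $\delta\in[0,1)$.

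Two profiles $s,s'$ are *neighbors* if they differ in the action of exactly one player $\mu$. Her *perceived gain* from moving from $s$ to $s'$ is
$$a(s,s')=\delta\,\Pi^\mu(s')-\Pi^\mu(s).$$
When $s'=(j,s^{-\mu})$ we also write this as $a^\mu_j(s)$. Taking extrema over all pairs of neighbors, define
$$u=\min\tfrac12\big(\Pi^\mu(s)+\Pi^\mu(s')\big),\qquad \Delta=\max|\Pi^\mu(s)-\Pi^\mu(s')|,\qquad a_0=\min|a(s,s')|.$$
Our two standing assumptions imply
$$a(s,s')+a(s',s)\le-2(1-\delta)u<0.\tag{1}$$

We say that there are *no ties* if $a_0>0$. This excludes finitely many values of $\delta$. Draw an arc $s\to s'$ whenever $a(s,s')>0$, and call a profile with no outgoing arc a *$\delta$-equilibrium*. Every pure Nash equilibrium is a $\delta$-equilibrium. So is mutual cooperation in a Prisoner's Dilemma when $\delta$ is small.

**Acyclic games.** These are the games whose arcs form no directed cycle. Every arc is a strict better reply, so all ordinal potential games are acyclic.

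**Competitive games.** These are the games in which, for any two distinct profiles $s,s'$, some player with $s^\mu\ne s'^\mu$ has
$$\Pi^\mu(s)+\Pi^\mu(s')\ge\Pi^\mu(s'^\mu,s^{-\mu})+\Pi^\mu(s^\mu,s'^{-\mu}).\tag{2}$$
For neighbors, (2) is an equality, so one-player games are competitive. With two players it remains to check profiles that differ in both actions. In a constant-sum game, the differences between the two sides of (2) add up to zero across the players, so one is nonnegative. In a cyclic $2\times2$ game, where strict best replies run around the four profiles, one player is best-replying at both $s$ and $s'$, and she satisfies (2). Both types of game are therefore competitive.

## 3 Experience-Weighted Attraction learning

The parameters are the memory loss $\alpha\in[0,1)$, the intensity of choice $\beta>0$, the discount on experience $\kappa\in[0,1]$, and $\delta$. Put $\rho=(1-\alpha)(1-\kappa)$.

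Before round $t=0,1,\dots$ the players have experience $N_t>0$ and attractions $Q_t=(Q^\mu_{t,i})$. Write $z_t=\beta Q_t$. The profile $s_t$ is drawn with probability $p(s\mid z_t)$, where
$$p(s\mid z)=\prod_\mu p^\mu_{s^\mu}(z),\qquad p^\mu_i(z)=\frac{e^{z^\mu_i}}{\sum_je^{z^\mu_j}}.$$
The state is then updated by
$$N_{t+1}=\rho N_t+1,\qquad N_{t+1}Q_{t+1}=(1-\alpha)N_tQ_t+w(s_t).\tag{3}$$
Here $w^\mu_i(s)=\Pi^\mu(s)$ if $i=s^\mu$, and $w^\mu_i(s)=\delta\,\Pi^\mu(i,s^{-\mu})$ otherwise. The initial state is arbitrary. We write $\mathcal F_t$ for the history before round $t$.

We measure *mixing* by
$$m^\mu(z)=\sum_{i\ne j}p^\mu_i(z)p^\mu_j(z),\qquad m(z)=\sum_\mu m^\mu(z),\qquad m_t=m(z_t).$$
Thus $m^\mu$ is the probability that two independent draws from player $\mu$'s strategy differ. Its observable counterpart is the number of *switches*,
$$K_T=\#\{1\le t\le T:\ s_t\ne s_{t-1}\}.$$

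When $\rho<1$, the *step size* is $b=\beta(1-\rho)/(1-\alpha)$. We call it *moderate* if
$$\gamma(b):=\min_{s,s'\text{ neighbors}}\Big\{1-\tfrac12\big(e^{b\,a(s,s')}+e^{b\,a(s',s)}\big)\Big\}>0.\tag{4}$$
Under perfect memory, the numbers $e^{b\,a(s,s')}$ are the eigenvalues that Pangallo et al. compute at pure profiles. By (1), the two eigenvalues belonging to a pair of neighbors always have geometric mean below one. Condition (4) asks the same of their arithmetic mean.

A sufficient condition for (4) is
$$b\,\Delta\le\frac{4(1-\delta)}{(1+\delta)^2}.\tag{5}$$
To see this, let the two payoffs have mean $\bar u$ and absolute difference $D<2\bar u$. The arithmetic mean in (4) equals $e^{-b(1-\delta)\bar u}\cosh(b(1+\delta)D/2)$, and $\ln\cosh x\le x^2/2$. The same formula shows that
$$\gamma(b)=b(1-\delta)u+O(b^2)\quad\text{as }b\to0.\tag{6}$$
For $\delta=1/2$, condition (5) reads $b\Delta\le8/9$. For $\kappa=0$, it holds at any given $\beta$ once $\alpha$ is small.

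## 4 Overview

Table 1 summarizes the bounds on mixing.

| Memory and experience | Further condition | Almost sure bound |
|---|---|---|
| $\alpha>0$ | moderate step or competitive game | long-run average of $m_t$ at most $\frac d\gamma\ln\frac1{1-\alpha}$ |
| $\alpha=0$, $\kappa>0$ | moderate step or competitive game | $\sum_{t<T}m_t\le(d/\gamma+o(1))\ln T$ |
| $\alpha=\kappa=0$ | none | logarithmic average of $m_t$ at most $\frac{d}{\beta(1-\delta)u}$ |

*Table 1. Bounds for finite games with positive payoffs and $\delta<1$.*

The intuition comes from volume. The multi-population replicator dynamics preserves volume in the space of attractions (Eshel and Akin, 1983), and memory loss contracts it (Sato and Crutchfield, 2003). When $\delta<1$, playing an action raises its attraction by more than not playing it would. This expands volume at a rate comparable to $m$. Attractions have limited room, so in the long run the expansion cannot exceed the contraction.

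For $\delta=1$, arguments of this kind have been applied to deterministic learning. They give sensitivity to initial conditions (Cheung and Piliouras, 2019) and exclude asymptotically stable mixed equilibria (Vlatakis-Gkaragkounis et al., 2020). They also enter the study of cycles with geometrically growing runs, a phenomenon that goes back to Shapley (1964); see Krishna and Sjöström (1998) and Biggar and Papadimitriou (2026).

The closest stochastic results also concern $\delta=1$. Bailey, Nagarajan and Piliouras (2021) show that, in a class of zero-sum games, sampled exponential weights spends a vanishing fraction of time in any compact set of interior strategies. D'Andrea, Gensbittel and Renault (2024) restrict the possible limits of the same process and prove convergence in strong coordination games. Cauvin, Legacci and Mertikopoulos (2025) show that continuous-time learners subject to Brownian shocks come close to pure strategies infinitely often. For a family of rules that includes versions of EWA, Funai (2019) gives sufficient conditions for convergence to a quantal response equilibrium. Our results concern $\delta<1$, and they bound the total amount of mixing along almost every path, whether or not it converges.

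The volume argument does not apply directly to the stochastic rule. Given the actions, (3) is just a translation followed by a rescaling, so nothing expands. Moreover, volume only controls almost every initial condition. We instead compare the probability of a history with the probability of reconstructing it backwards from its final state. This comparison is borrowed from the fluctuation relations of statistical physics (Jarzynski, 1997; Crooks, 1999). An action that reinforces itself is easier to guess after the event than before it, and the next section shows that this advantage cannot accumulate faster than the room available to the attractions.

## 5 Preliminary steps

### 5.1 Simplifications

Strategies depend only on differences of attractions. We therefore view $z$ modulo a constant for each player, as a point of $\mathbb R^d$, with norm $\|z\|=\max_{\mu,i,j}|z^\mu_i-z^\mu_j|$. Let $W=\max_s\|w(s)\|$. For $j\ne s^\mu$ we have $w^\mu_j(s)-w^\mu_{s^\mu}(s)=a^\mu_j(s)$, so $|a|\le W$. For any vector $v$,
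$$\frac{p^\mu_i(z+v)}{p^\mu_i(z)}=\Big(\sum_jp^\mu_j(z)\,e^{v^\mu_j-v^\mu_i}\Big)^{-1}\in\big[e^{-\|v\|},e^{\|v\|}\big].\tag{7}$$

Equation (3) can be written as
$$z_{t+1}=\lambda_t\big(z_t+b_tw(s_t)\big),\qquad\lambda_t=\frac{(1-\alpha)N_t}{N_{t+1}},\qquad b_t=\frac{\beta}{(1-\alpha)N_t}.\tag{8}$$
Put $\Lambda_t=\lambda_0\cdots\lambda_{t-1}$, with $\Lambda_0=1$.

If $\rho<1$, we take $N_0=1/(1-\rho)$, so that $\lambda_t=\lambda:=1-\alpha$ and $b_t=b$. This loses no generality. Changing $N_0$ while keeping $N_0Q_0$ fixed changes $z_t$ by $O((t+1)\rho^t)$ along any history. By (7), the two laws of play have likelihood ratios bounded above and below, and the two sequences $m_t$ differ by a summable amount.

If $\rho=1$, that is $\alpha=\kappa=0$, then $b_t=\beta/(N_0+t)$ and $\Lambda_t=N_0/(N_0+t)$. In both cases $\Lambda_t\le1$.

We will use the conditional Borel–Cantelli lemma in the following form (Dubins and Freedman, 1965). If $Y_t\in[0,1]$ is $\mathcal F_{t+1}$-measurable, then almost surely
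$$\sum_{t<T}Y_t=(1+o(1))\sum_{t<T}\mathbb E[Y_t\mid\mathcal F_t]+O(1).\tag{9}$$
Constants in almost sure $O(\cdot)$ terms may depend on the path.

### 5.2 Reading play backwards

A *backward rule* is a sequence of positive continuous functions $q_t(s\mid y)$, $y\in\mathbb R^d$, with $\sum_sq_t(s\mid y)\le1$. It guesses the profile just played from the updated attractions.

Fix $r>0$, and let $\zeta$ be uniform on the ball $\{\|\zeta\|\le r\}$. Writing $\mathbb E_\zeta$ for the average over $\zeta$ alone, define
$$X_t=\mathbb E_\zeta\ln q_t\big(s_t\mid z_t+b_tw(s_t)+\Lambda_t\zeta\big)-\ln p(s_t\mid z_t).$$
This is the advantage of a slightly blurred backward guess over the forward prediction.

**Lemma 1.** *For every backward rule and every $T$,*
$$\mathbb E\exp\Big(\sum_{t<T}X_t\Big)\le V_T:=\Big(1+\frac Wr\sum_{t<T}\frac{b_t}{\Lambda_t}\Big)^d.$$

*Proof.* Fix a history $s_0,\dots,s_{T-1}$. Put $c_t=b_t/\Lambda_t$ and $y_t=z_t/\Lambda_t$, so that $y_{t+1}=y_t+c_tw(s_t)$. The history has probability $\prod_tp(s_t\mid z_t)$. By Jensen's inequality, its contribution to the expectation is at most
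$$\mathbb E_\zeta\prod_{t<T}q_t\big(s_t\mid\Lambda_t(y_{t+1}+\zeta)\big).$$
Substitute $x=y_T+\zeta$. For every history, $x$ lies in the ball $B$ with center $z_0$ and radius $r+W\sum_{t<T}c_t$. The expectation is therefore at most
$$\frac1{\operatorname{vol}\{\|\zeta\|\le r\}}\int_B\ \sum_{s_0,\dots,s_{T-1}}\ \prod_{t<T}q_t\Big(s_t\ \Big|\ \Lambda_t\Big(x-\sum_{t<\tau<T}c_\tau w(s_\tau)\Big)\Big)\,dx.$$
The second argument of $q_t$ involves only profiles later than $s_t$. Summing first over $s_0$, then over $s_1$, and so on, shows that the integrand is at most one. The ratio of the two volumes is $V_T$. $\square$

For fixed $r$,
$$\ln V_T=\begin{cases}dT\ln\frac1{1-\alpha}+O(1),&\alpha>0,\\[2pt] d\ln T+O(1),&\alpha=0.\end{cases}\tag{10}$$
The second line includes $\kappa=0$, since then $b_t/\Lambda_t=\beta/N_0$.

Let $T_j=\lceil e^{\sqrt j}\rceil$, and note that $T_{j+1}/T_j\to1$. By Markov's inequality, $\sum_{t<T_j}X_t$ exceeds $\ln V_{T_j}+2\ln j$ with probability at most $j^{-2}$. Hence, almost surely,
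$$\sum_{t<T_j}X_t\le\ln V_{T_j}+O(\ln\ln T_j).\tag{11}$$

## 6 The bound on mixing

**Theorem 1.** *Consider a finite game with positive payoffs, $\delta<1$, $\alpha<1$, and any initial state.*

*(i) Let $\rho<1$, and suppose that the step is moderate or the game is competitive. Then there is $\gamma>0$, depending only on the game, $\delta$ and $b$, such that almost surely*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}m_t\le\frac d\gamma\ln\frac1{1-\alpha}\qquad\text{if }\alpha>0,\tag{12}$$
$$\limsup_{T\to\infty}\frac1{\ln T}\sum_{t<T}m_t\le\frac d\gamma\qquad\text{if }\alpha=0.\tag{13}$$
*For a moderate step one can take $\gamma=\gamma(b)$. Both bounds also hold for $K_T$ in place of $\sum_{t<T}m_t$, with the right-hand sides multiplied by $e^{2bW+1}$.*

*(ii) Let $\alpha=\kappa=0$. Then, for every such game and every $\beta$, almost surely*
$$\limsup_{T\to\infty}\frac1{\ln T}\sum_{t=1}^T\frac{m_t}t\le\frac d{\beta(1-\delta)u}.\tag{14}$$

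In view of (11), the task is to find a backward rule whose advantage is proportional to mixing.

### 6.1 Moderate steps

We use the logit rule itself, $q_t=p$. The variable $\zeta^\mu_j-\zeta^\mu_i$ is symmetric and bounded by $r$, so $\mathbb E_\zeta e^{\Lambda_t(\zeta^\mu_j-\zeta^\mu_i)}\le\cosh(r\Lambda_t)$. By (7) and Jensen's inequality,
$$X_t\ge-\sum_\mu\ln D^\mu_t,\qquad D^\mu_t=p^\mu_{s^\mu_t}+\cosh(r\Lambda_t)\sum_{j\ne s^\mu_t}p^\mu_j\,e^{b_ta^\mu_j(s_t)},$$
where all probabilities are evaluated at $z_t$.

Condition on $\mathcal F_t$ and on $s_t^{-\mu}$. The action $s^\mu_t$ still has law $p^\mu$, so the conditional mean of $D^\mu_t$ is
$$\sum_i(p^\mu_i)^2+\cosh(r\Lambda_t)\sum_{i\ne j}p^\mu_ip^\mu_j\,e^{b_ta^\mu_j(i,s_t^{-\mu})}.$$
Pairing the terms $(i,j)$ and $(j,i)$ and using the definition (4) gives
$$\mathbb E[D^\mu_t\mid\mathcal F_t]\le1-\gamma_t\,m^\mu(z_t)\le e^{-\gamma_tm^\mu(z_t)},\qquad\gamma_t:=1-(1-\gamma(b_t))\cosh(r\Lambda_t).$$
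By the inequality of arithmetic and geometric means,
$$\prod_{t<T}\prod_\mu\Big(D^\mu_t\,e^{\gamma_tm^\mu(z_t)}\Big)^{1/n}$$
is a nonnegative supermartingale. It is therefore almost surely bounded. Taking logarithms,
$$\sum_{t<T}\gamma_tm_t\le\sum_{t<T}X_t+O(1).\tag{15}$$

Suppose that $\rho<1$ and the step is moderate. Then $\gamma_t\ge1-(1-\gamma(b))\cosh r$, which is positive for small $r$. Equations (10), (11) and (15) give (12) and (13) along the sequence $T_j$, with this number in place of $\gamma$. The bounds extend to all $T$ because $m_t\ge0$ and $T_{j+1}/T_j\to1$. Letting $r\to0$ along a sequence gives $\gamma=\gamma(b)$.

Suppose instead that $\alpha=\kappa=0$. Then $\Lambda_t=O(1/t)$, and (6) gives $\gamma_t=\beta(1-\delta)u/t+O(t^{-2})$. The same three equations give (14).

### 6.2 Competitive games

For large steps we use a rule that first undoes the update. The following lemma, proved in Appendix A, shows that such a rule has probability to spare.

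**Lemma 2.** *In a competitive game, for every $b>0$ there is $c>0$ such that*
$$\sum_sp\big(s\mid y-bw(s)\big)\le1-c\,m(y)\qquad\text{for all }y.$$
*The constant can be chosen uniformly for $b$ in a compact subset of $(0,\infty)$.*

Hence $q(s\mid y)=e^{c\,m(y)}\,p(s\mid y-bw(s))$ is a backward rule. Its advantage is
$$X_t=c\,\mathbb E_\zeta\,m\big(z_t+bw(s_t)+\Lambda_t\zeta\big)+\mathbb E_\zeta\ln\frac{p(s_t\mid z_t+\Lambda_t\zeta)}{p(s_t\mid z_t)}.$$
For $r\le1$, the first term is at least $c\,e^{-2(bW+1)}m_t$, by (7).

For the second term, let $i$ be a most likely action of player $\mu$ at $z_t$. Since $\zeta^\mu_{s_t^\mu}-\zeta^\mu_i$ has mean zero, her contribution equals
$$-\mathbb E_\zeta\ln\sum_jp^\mu_je^{\Lambda_t(\zeta^\mu_j-\zeta^\mu_i)}\ge-(\cosh r-1)(1-p^\mu_i)\ge-(\cosh r-1)\,m^\mu(z_t).$$
For small $r$ we obtain $X_t\ge\gamma m_t$ with $\gamma=\frac c2e^{-2(bW+1)}$. Equations (10) and (11) now give (12) and (13) as before.

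### 6.3 From mixing to switching

Let $\rho<1$. If $\alpha>0$, then (8) gives
$$\|z_t\|\le\lambda^t\|z_0\|+\lambda bW/\alpha.\tag{16}$$
Since $z_{t+1}-z_t=-\alpha z_t+\lambda bw(s_t)$, we have $\|z_{t+1}-z_t\|\le2bW+1$ for all large $t$, whether or not $\alpha$ is zero. By (7),
$$\mathbb P(s_{t+1}\ne s_t\mid\mathcal F_t)\le e^{2bW+1}m_t.$$
Apply (9) separately to even and odd $t$. This gives
$$K_T\le(e^{2bW+1}+o(1))\sum_{t<T}m_t+O(1),$$
and completes the proof of Theorem 1. $\square$

### 6.4 Sharpness

**Proposition 1.** *With $\gamma=\gamma(b)$, the right-hand side of (12) cannot be multiplied by any universal factor smaller than one.*

*Proof.* Consider Matching Pennies in which the winner receives 2 and the loser 1, so that $d=2$ and $u=3/2$. Take $\kappa=0$, $\beta=4/(3(1-\delta))$ and $z_0=0$. By (6), the right-hand side of (12) tends to 1 as $\alpha\to0$.

Code the two players' actions as $\sigma_t,\tau_t\in\{\pm1\}$, and let $x_t,y_t$ be their log-odds. With $A=\beta(1+\delta)/2$,
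$$x_{t+1}=(1-\alpha)x_t+\alpha(2\sigma_t+A\tau_t),\qquad y_{t+1}=(1-\alpha)y_t+\alpha(2\tau_t-A\sigma_t).$$
Both log-odds remain in $[-2-A,2+A]$. The conditional means of $\sigma_t$ and $\tau_t$ are $\tanh(x_t/2)$ and $\tanh(y_t/2)$. Hence the bounded quantity $2\ln\cosh(x_t/2)+2\ln\cosh(y_t/2)$ has conditional drift
$$-\alpha\big(\varphi(x_t)+\varphi(y_t)\big)+O(\alpha^2),\qquad\varphi(x)=\tanh(x/2)\big(x-2\tanh(x/2)\big).$$
By the strong law for martingales, the long-run average of $\varphi(x_t)+\varphi(y_t)$ is $O(\alpha)$. Since $\varphi(x)>0$ for $x\ne0$, the long-run average of $m_t$ tends to $m(0)=1$ as $\alpha\to0$. $\square$

In the same game with $\alpha=\kappa=0$, inequality (14) shows that convergence of the strategies to equilibrium has probability zero once $\beta(1-\delta)>4/3$. For $\delta=1$ they converge at every $\beta$ (Benaïm and Hirsch, 1999).

Neither standing assumption can be dropped. Take a two-action game with constant payoffs, $\alpha=0$ and $\kappa>0$. If $\delta=1$, the strategies never move. If $\delta<1$ and the constant is negative, each player's log-odds form a positive recurrent walk that is pulled towards zero. In both cases $\sum_{t<T}m_t$ grows linearly.

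## 7 A taxonomy

### 7.1 Perfect memory

We say that play *locks in* if $s_t$ is eventually constant.

**Theorem 2.** *Consider a finite game with positive payoffs and no ties, with $\delta<1$, $\alpha=0$ and $\kappa>0$. Suppose that the step is moderate, or that the game is competitive or acyclic. Then, almost surely, one of the following occurs:*

*(a) play locks in at a $\delta$-equilibrium;*

*(b) $0<\liminf K_T/\ln T\le\limsup K_T/\ln T<\infty$, and the empirical frequencies of at least one player do not converge.*

*In either case, if a player's empirical frequencies converge, their limit is a pure strategy. Lock-in at any given $\delta$-equilibrium has positive probability. In an acyclic game, (a) has probability one.*

The proof is in Appendix B. If the game has no $\delta$-equilibrium, the theorem says that (b) has probability one.

The oscillations in case (b) can be small. Let $\Phi_t=\ln\sum_ie^{\beta Q^\mu_{t,i}}$. Then
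$$\Phi_{t+1}-\Phi_t\le b\,\Pi^\mu(s_t)+e^{bW}\big(1-p^\mu_{s^\mu_t}(z_t)\big).$$
The last bracket has conditional mean $m^\mu(z_t)$, so by (9) and (13) its sum is $O(\ln T)$. Since $\Phi_T\ge\beta Q^\mu_{T,i}$ for every $i$,
$$\sum_{t<T}\Pi^\mu(s_t)\ge\delta\max_i\sum_{t<T}\Pi^\mu(i,s_t^{-\mu})-O(\ln T).$$
In a two-player constant-sum game, adding these inequalities bounds the limiting duality gap of the empirical frequencies by $(1-\delta)/\delta$ times the total payoff. So for $\delta$ near one the frequencies stay near the equilibrium set, although they do not converge.

### 7.2 Long memory

**Theorem 3.** *Fix a finite game with positive payoffs and no ties, and fix $\delta<1$, $\beta>0$ and $\kappa>0$. There are $c,C>0$ such that, for each sufficiently small $\alpha>0$, the following hold almost surely.*

*(i) If $\gamma(\beta\kappa)>0$ or the game is competitive, then $\limsup K_T/T\le C\alpha$.*

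*(ii) If there is no $\delta$-equilibrium, then $\liminf K_T/T\ge c\alpha$.*

*(iii) If the game is acyclic, then $\limsup K_T/T\le e^{-c/\alpha}$. The same bound holds for the long-run fraction of rounds in which $s_t$ is not a $\delta$-equilibrium.*

The proof is in Appendix C. Part (i) limits how unpredictable play can be. However complicated the motion of the attractions, an observer who always predicts the previous profile makes on average a bounded number of errors per memory span $1/\alpha$.

### 7.3 The $2\times2$ case

By (1), two neighbors are never joined by arcs in both directions. A directed cycle in a $2\times2$ game must therefore pass through all four profiles. This happens exactly when the game is cyclic and
$$\delta>\delta^\star:=\max\frac{\Pi^\mu(s)}{\Pi^\mu(s')},$$
where the maximum runs over the four best-reply moves from $s$ to $s'$, and $\mu$ is the mover. In that case the game is competitive and has no $\delta$-equilibrium. In every other case it is acyclic. Theorems 2 and 3 therefore give Table 2 with no restriction on $\beta$.

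| Game | $\alpha=0$ | Small $\alpha>0$ |
|---|---|---|
| Not cyclic, or cyclic with $\delta<\delta^\star$ | lock-in at a $\delta$-equilibrium | $\delta$-equilibria in all but a fraction $e^{-c/\alpha}$ of rounds |
| Cyclic with $\delta>\delta^\star$ | $\Theta(\ln T)$ switches; frequencies do not converge | switching rate $\Theta(\alpha)$ |

*Table 2. Almost sure behavior of stochastic EWA in $2\times2$ games with positive payoffs and no ties, for $\delta<1$, $\kappa>0$ and any $\beta$.*

### 7.4 Large populations

Pangallo et al. suggest that EWA can also describe one-shot encounters within large populations. Suppose that there is a continuum of agents in each role, each with her own attractions. In round $t$, an agent in role $\mu$ meets opponents whose actions are drawn from $\prod_{\nu\ne\mu}f^\nu_t$. These draws are independent across rounds and independent of her own randomization. The share $f^\nu_t$ is the law of the round-$t$ action of an agent in role $\nu$. This defines the shares by induction on $t$, and they are deterministic.

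**Theorem 4.** *In the continuum model, take any finite game with positive payoffs, any $\delta<1$ and $\alpha<1$, and any $\beta$ and $\kappa$. Each agent's own mixing and switching satisfy the conclusions of Theorem 1, with $d=k_\mu-1$ and, in part (i), some $\gamma>0$ depending only on the game, $\delta$ and $b$. If $\alpha=0<\kappa$, then almost surely her empirical frequencies do not converge to any strategy that is not pure.*

*Proof.* Condition on the entire sequence of her opponents' actions. She then faces a deterministic sequence of one-player games drawn from a finite family. Lemma 1 and Section 6 are unchanged when $w(s_t)$ is replaced by $w_t(s_t)$, provided that the constants are chosen uniformly over the family. One-player games are competitive, so no restriction on the step is needed. The last statement follows from $K_T=O(\ln T)$ by Step 3 of Appendix B. $\square$

The population shares need not be close to pure. But with perfect memory and $\kappa>0$, shares that remain mixed must arise from different agents playing different, nearly pure, strategies.

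## 8 Conclusion

When payoffs are positive and forgone payoffs are underweighted, every choice reinforces itself. Under the conditions of Theorem 1, only the shrinking of old attractions can offset this effect, and it does so at a rate we can bound. The resulting inequality links the EWA parameters to the number of switches, which can be observed in an experiment.

Two cases remain open. For fixed opponents, we have not treated large steps in games that are neither competitive nor acyclic. There, simultaneous moves can lead two different profiles to the same attractions, and the proof of Lemma 2 breaks down. Also, when a game has both cycles and $\delta$-equilibria, Theorem 2 lists the possible outcomes but does not give their probabilities.

## Appendix A. Proof of Lemma 2

Let $\varepsilon^\mu_i$ be independent standard Gumbel variables, with density $\exp(-x-e^{-x})$. By the random utility representation of the logit rule, $p(s\mid z)$ is the probability that $s^\mu$ maximizes $z^\mu+\varepsilon^\mu$ for every $\mu$.

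Put $x=y+\varepsilon$, and call $s$ a *predecessor* of $x$ if
$$x^\mu_j-x^\mu_{s^\mu}<b\,a^\mu_j(s)\qquad\text{for all }\mu\text{ and all }j\ne s^\mu.\tag{17}$$
This event has probability $p(s\mid y-bw(s))$. The sum in the lemma is thus the expected number of predecessors.

*There is at most one predecessor.* Suppose that $s\ne s'$ are both predecessors, and choose a player $\mu$ as in (2). Add (17) for $s$ with $j=s'^\mu$ to (17) for $s'$ with $j=s^\mu$. This gives
$$\Pi^\mu(s)+\Pi^\mu(s')<\delta\big[\Pi^\mu(s'^\mu,s^{-\mu})+\Pi^\mu(s^\mu,s'^{-\mu})\big],$$
which contradicts (2). It remains to show that there is no predecessor with probability at least $c\,m(y)$.

*An event with no predecessor.* Let $s^\mu$ maximize $y^\mu$ for each $\mu$. Choose a player $\nu$ and an action $j\ne s^\nu$ that minimize the gap $h=y^\nu_{s^\nu}-y^\nu_j\ge0$. Since $m^\mu\le2(1-p^\mu_{s^\mu})$, we have $m(y)\le2d\,e^{-h}$.

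Put $s'=(j,s^{-\nu})$, $L=bW$ and
$$J=\big(b\,a(s,s'),\,-b\,a(s',s)\big)\subset[-L,L].$$
By (1), this interval has length at least $2b(1-\delta)u$. Consider the event on which:

1. $\varepsilon^\mu_{s^\mu}\in[2L,2L+1]$ for every $\mu$;
2. all other shocks, except $\varepsilon^\nu_j$, are negative;
3. $x^\nu_j-x^\nu_{s^\nu}\in J$.

Each action of player $\mu$ covered by item 2 trails $s^\mu$ by at least $2L$ in $x$. By (17), it cannot belong to a predecessor. Only $s$ and $s'$ remain, and item 3 violates (17) for both.

Items 1 and 2 have a positive probability that depends only on $L$ and the numbers of actions. Given the shocks they involve, item 3 requires $\varepsilon^\nu_j$ to lie in an interval of length $|J|$ inside $[0,h+3L+1]$. There the density is at least $e^{-h-3L-2}$. The event therefore has probability at least $c'e^{-h}\ge c'm(y)/(2d)$, where $c'$ is positive and continuous in $b$. $\square$

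## Appendix B. Proof of Theorem 2

**Step 1: a profile that is played too often is played forever.** Let
$$G_t=\max_{\mu,j}\big(z^\mu_{t,j}-z^\mu_{t,s^\mu_t}\big)$$
be the largest amount by which a chosen action trails another. We have $\mathbb P(G_t>2\ln t\mid\mathcal F_t)\le d\,t^{-2}$. So almost surely $G_t\le2\ln t$ for all large $t$. Fix such a path, and put $\eta=a_0/(8W)$.

Suppose that $t$ is large, that $s$ was played in at least $(1-\eta)t$ of the rounds before $t$, and that $s_t=s$. Then
$$\|z_t-tb\,w(s)\|\le\|z_0\|+2bW\eta t\le ba_0t/2.$$
Each difference $z^\mu_{t,j}-z^\mu_{t,s^\mu}$ with $j\ne s^\mu$ therefore has the sign of $a^\mu_j(s)$ and has modulus at least $ba_0t/2>2\ln t$. Because $s_t=s$, all these signs are negative, so $s$ is a $\delta$-equilibrium.

The frequency assumption still holds at $t+1$. Every other action then trails by more than $2\ln(t+1)$, which forces $s_{t+1}=s$. By induction, play locks in at $s$.

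**Step 2: counting switches.** By Step 1, lock-in can occur only at a $\delta$-equilibrium. If play does not lock in, then no profile has frequency tending to one. Nor can play be constant on $[t,\lceil t/\eta\rceil]$ for large $t$, so $\liminf K_T/\ln T>0$. If the step is moderate or the game is competitive, Theorem 1 gives $K_T\le C\ln T$ for some $C$ and all large $T$.

**Step 3: limits of frequencies are pure.** Choose $\theta>1$ with $C\ln\theta<1$. Infinitely many of the intervals $[\theta^l,\theta^{l+1})$ then contain no switch. Suppose that a player's frequencies converge to $f$, and let $i$ be an action that she plays throughout infinitely many of these intervals. Counting her uses of $i$ up to the end of such an interval gives
$$\theta^{l+1}f_i=\theta^lf_i+(\theta^{l+1}-\theta^l)+o(\theta^l).$$
Hence $f_i=1$. If the frequencies of all players converge, some profile therefore has frequency tending to one, and play locks in. This proves the dichotomy for moderate steps and for competitive games.

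**Step 4: every $\delta$-equilibrium can be reached.** If $s$ is a $\delta$-equilibrium, then $1-p(s\mid z_0+tb\,w(s))$ decays exponentially in $t$. So the probability of playing $s$ in every round is positive.

**Step 5: acyclic games.** We use the idea that cumulative learning follows improvement paths, as in Berger's (2007) analysis of fictitious play. We allow $\alpha\in[0,1/2]$ here, for use in Appendix C.

From any state, define a sequence of profiles, the *script*, as follows. In its first round every player chooses an action of maximal attraction. Suppose that the last scripted profile was $s$, and that the script has led to the state $z$. If some arc $s\to(j,s^{-\mu})$ has $z^\mu_j\ge z^\mu_{s^\mu}$, the script follows one such arc. Otherwise it repeats $s$. The script moves at most $\ell$ times, where $\ell$ is the length of the longest directed path.

Put $v=\beta\kappa a_0$ and $H=\lceil e^{v/(2\alpha)}\rceil$, with $H=\infty$ if $\alpha=0$.

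**Lemma 3.** *In an acyclic game without ties, with $\kappa>0$, there is $c_0>0$ such that, from every state and for every $\alpha\in[0,1/2]$, play follows the script for $H$ rounds with probability at least $c_0$.*

*Proof.* We have $\lambda b\ge\beta\kappa$ and $b\le2\beta$. When $s$ is played, each gap $h=z^\mu_j-z^\mu_{s^\mu}$ with $j\ne s^\mu$ is updated to $\lambda(h+b\,a^\mu_j(s))$.

Along the script, the quantity $G_t$ starts at zero. A move increases it by at most $bW$, because the new action is at least as attractive as the old one. A repetition does not increase it: gaps with $a>0$ are then negative, and the positive parts of gaps with $a<0$ do not grow. So every gap is at most $G:=2\beta W\ell$.

Since $\ln(1+x)\le x$, the probability of following the script is at least $\exp(-\sum e^h)$, where the sum runs over the $H$ rounds and the $d$ gaps. There are at most $\ell+1$ runs of a constant profile. It is thus enough to bound the sum for one gap over one run.

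If $a>0$, the gap is negative in all rounds of the run after the first, and between such rounds it increases by at least $v$. Its contribution is at most $e^G+(1-e^{-v})^{-1}$.

If $a<0$, then after $i$ rounds
$$h\le G-v(1+\lambda+\dots+\lambda^{i-1})\le G-\tfrac v2\min(i,1/\alpha).$$
By the choice of $H$, its contribution is at most $e^G\big((1-e^{-v/2})^{-1}+2\big)$. Neither bound depends on the state or on $\alpha$. $\square$

For $\alpha=0$ the script is eventually constant, so $\mathbb P(\text{lock-in}\mid\mathcal F_t)\ge c_0$ for all $t$. By Lévy's zero–one law, lock-in is almost sure. Step 1, which places no restriction on the step size, shows that it occurs at a $\delta$-equilibrium. This completes the proof of Theorem 2. $\square$

## Appendix C. Proof of Theorem 3

*(i)* As $\alpha\to0$ we have $b\to\beta\kappa$. The constant $\gamma$ stays bounded away from zero, by continuity of (4) or by Lemma 2. The claim follows from Theorem 1(i).

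*(ii)* By (16), $\|z_t\|\le2\lambda bW/\alpha$ for large $t$. Put $M=\lceil\alpha^{-1}\ln(4W/a_0)\rceil$, so that $\lambda^M\le a_0/(4W)\le1/4$. Suppose that $a^\mu_j(s)>0$ and that $s$ is played in rounds $t,\dots,t+M-1$. Then
$$z^\mu_{t+M,j}-z^\mu_{t+M,s^\mu}\ge\frac{\lambda b}\alpha\Big((1-\lambda^M)a_0-2W\lambda^M\Big)>0.\tag{18}$$
So $s$ is repeated in the next round with probability at most $1/2$. If there is no $\delta$-equilibrium, every late block of $M+1$ rounds therefore contains a switch with conditional probability at least $1/2$. Applying (9) to successive blocks gives $\liminf K_T/T\ge1/(2M+2)$, which is of order $\alpha$.

*(iii)* Divide time into successive attempts to follow the script, each starting from the current state. An attempt ends with its first deviating round or after $H$ rounds, whichever comes first. By Lemma 3 and (9), a limiting fraction at least $c_0$ of the attempts last $H$ rounds. Hence at most $(1+o(1))\,T/(c_0H)$ attempts begin by round $T$.

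Each attempt contains at most $\ell+2$ switches. By (18), at late times the script leaves any profile that is not a $\delta$-equilibrium within $M$ rounds. A late attempt therefore has at most $(\ell+1)M+1$ rounds away from $\delta$-equilibria. Both long-run fractions are thus $O(\alpha^{-1}e^{-v/(2\alpha)})$, which is at most $e^{-v/(4\alpha)}$ for small $\alpha$. $\square$
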